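\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\begin{document}

\title{On the optimal evaluation complexity of feasible methods for regular constrained nonlinear systems in fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to constant factors, the worst-case number of evaluations of $F$ and $F'$ at feasible points needed to find $x\in C$ with $\|F(x)\|\le\eps$. Here $C\subset\R^n$, $n\ge2$, is any fixed compact convex set with nonempty interior, $F$ has a zero in $C$, and on $C$ the Jacobian is $L$-Lipschitz and has an inverse of norm at most one. For large $L$ and $\eps\le1/L$, the answer is $L^{n-1}\log\log(4+1/(L\eps))$, for deterministic and randomized methods alike, with constants depending on $C$. Thus the costs of the global and local phases multiply. If a zero is known to lie at least a fixed small distance from the boundary, or if the conditions on the Jacobian hold on all of $\R^n$, the answer becomes $L^{(n-1)/2}+\log\log(4+1/(L\eps))$.
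\end{abstract}

\section{Introduction}

Let $C\subset\R^n$, $n\ge2$, be a compact convex set with nonempty interior, and let $F$ be a $C^1$ map from a neighborhood of $C$ into $\R^n$. We study the cost of solving
\begin{equation}\label{eq:p}
F(x)=0,\qquad x\in C,
\end{equation}
when a solution exists and the system is regular, in the sense that
\begin{equation}\label{eq:reg}
\|F'(x)^{-1}\|\le c_1,\qquad \|F'(x)-F'(\tilde x)\|\le L\|x-\tilde x\|,\qquad\forall x,\tilde x\in C.
\end{equation}
Multiplying $F$ by $c_1$, we take $c_1=1$. A point $x\in C$ with $\|F(x)\|\le\eps$ is called an $\eps$-solution. If there is no constraint and \eqref{eq:reg} holds on $\R^n$, the damped Newton method needs $O(L\|F(x_0)\|)$ steps to reach the region of quadratic convergence and $O(\log\log(1/\eps))$ steps afterwards; see \cite{PT}.

For the constrained problem, the Newton conditional gradient methods of \cite{GM,GO1} restore feasibility after each Newton step by an approximate projection. Gon\c calves and Oliveira \cite{GO} globalized them with the approximate norm descent linesearch of \cite{LF,MPT}, obtaining the GIQN-CondG method. With exact Jacobians and an arbitrary starting point, their Assumptions 1 and 2 impose \eqref{eq:reg} on $F$. They show that the iterates converge. To conclude that the limit solves \eqref{eq:p}, however, \cite[Theorem~5]{GO} also requires the feasible steps $\tilde s_k$ to satisfy eventually
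\begin{equation}\label{eq:forcing}
\|F'(x_k)\tilde s_k+F(x_k)\|\le\delta\|F(x_k)\|
\end{equation}
for a suitable $\delta<1$. This condition essentially restores the unconstrained situation. Indeed, for $\lambda\in[0,1]$ it gives
\[
\|F(x_k+\lambda\tilde s_k)\|\le(1-(1-\delta)\lambda)\|F(x_k)\|+2L\lambda^2\|F(x_k)\|^2.
\]
Hence, if it holds at every iteration with a fixed $\delta$, and $\eps\le1\le L$, suitably damped steps reach an $\eps$-solution within
\begin{equation}\label{eq:easy}
O\big(1+L\|F(x_0)\|+\log(1/\eps)\big)
\end{equation}
iterations. Without a condition of this kind, later methods such as that of \cite{GGO} guarantee only that accumulation points are stationary for $\|F\|^2$ on $C$.

We ask what the best feasible method can guarantee from \eqref{eq:reg} alone, and we answer this up to constants depending on $C$. Define
\begin{equation}\label{eq:KL}
K(\tau)=\min\Big\{L,\sqrt{L/\tau}\Big\},\qquad
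\Lambda(\tau)=\log_2\log_2\Big(4+\frac1{L\tau}\Big).
\end{equation}
Suppose that $F$ is known to have a zero in $C$ at distance at least $\rho\ge0$ from the boundary. We prove that, for all sufficiently large $L$ and all sufficiently small $\eps$ and $\rho$, the optimal worst-case number of evaluations is of order
\begin{equation}\label{eq:main}
K(\tau)^{n-1}\Lambda(\tau)+\Lambda(\eps),\qquad \tau=\max\{\eps,\rho\}.
\end{equation}
The upper bound is attained by a deterministic method. The lower bound holds for randomized methods, even if the solution is unique.

For $\rho=0$ and $\eps\le1/L$, \eqref{eq:main} is of order $L^{n-1}\Lambda(\eps)$. In the worst case, a method must therefore pay for a whole quadratic phase about $L^{n-1}$ times. For fixed $\rho>0$ the order drops to $L^{(n-1)/2}+\Lambda(\eps)$. We obtain this second order also when \eqref{eq:reg} holds on $\R^n$ but evaluations are confined to $C$. Throughout, only evaluations are counted, and no upper bound on $\|F'\|$ is assumed.

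The closest results that we know concern Lipschitz maps with no invertibility assumption. Sikorski \cite{Sik} showed that the optimal cost is of order $\eps^{-n}$ if a zero is merely known to exist. For Brouwer fixed points the deterministic cost is of order $\eps^{-(n-1)}$, by work of Hirsch, Papadimitriou and Vavasis \cite{HPV} and Chen and Deng \cite{CD}. These lower bounds do not apply under \eqref{eq:reg}, where $\|F\|^2$ has no interior stationary point other than a solution. More recently, Yudin and Gasnikov \cite{YG} gave lower bounds for Gauss--Newton methods on unconstrained systems, and Ding and Yuan \cite{DY} gave exponential lower bounds for stationarity in nonsmooth constrained optimization. Doubly logarithmic lower bounds for a single local phase are known from convex optimization \cite{NY,ASS}. Our main new ingredient is an explicit map of a half-space that satisfies \eqref{eq:reg} and vanishes at a positive proportion of the lattice points of a hyperplane. On the whole space, Hadamard's theorem would allow only one zero.

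Section~\ref{sec:alg} describes a subdivision method and proves the upper bounds. Section~\ref{sec:low} constructs the hard systems and proves the matching lower bounds.
\\[2mm]
\noindent{\bf Notation:} Norms are Euclidean norms or the induced operator norms. The closed ball is $B(x,r)$, the coordinate vectors are $e_i$, and $C_\rho=\{x:B(x,\rho)\subset C\}$. We write $|E|$ for the cardinality of a finite set and for Lebesgue measure otherwise. The relation $a\lesssim b$ means $a\le cb$ with $c$ depending only on $C$ (and so on $n$).

\section{The algorithm and its complexity}\label{sec:alg}

We first fix the problem classes and the computational model.

\begin{assumption}\label{as:1}
For all $x,\tilde x\in C$, the matrix $F'(x)$ is invertible, $\|F'(x)^{-1}\|\le1$, and $\|F'(x)-F'(\tilde x)\|\le L\|x-\tilde x\|$.
\end{assumption}

Let $\mathcal F(L,\rho)$ be the class of maps that satisfy Assumption~\ref{as:1} and have a zero in $C_\rho$. Let $\mathcal G(L)$ be the class of maps that satisfy the same conditions on all of $\R^n$ and have a zero in $C$.

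A \emph{feasible method} chooses points of $C$ one after another and receives $F$ and $F'$ at each of them. Each point is a measurable function of the earlier answers and, for a randomized method, of a random seed. The method knows $C$, $L$, $\rho$ and $\eps$. It \emph{solves a class with $N$ evaluations} if, for every $F$ in the class, its first $N$ points include an $\eps$-solution with probability at least $1/2$. Projections, linear optimization over $C$ and all other computations are free. GIQN-CondG is a feasible method whenever its matrices and steps are computed from evaluations in $C$.

\subsection{Subdivision method}

For $a\in C$, write $\ell_a(x)=F(a)+F'(a)(x-a)$. Assumption~\ref{as:1} gives
\begin{equation}\label{eq:taylor}
\|F(x)-\ell_a(x)\|\le\tfrac L2\|x-a\|^2,\qquad\forall a,x\in C.
\end{equation}
The method below receives a tolerance $\tau>0$ and a compact convex set $D\subset C$, of diameter at most $d>0$, which contains a zero of $F$.

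\medskip\hrule\smallskip
\noindent{\bf Subdivision method} $\mathrm{SUB}(D,\tau)$
\smallskip\hrule
\begin{description}
\item[(S.0)] (Initialization) Put $h=1/(10K(\tau))$, $m=\lceil\Lambda(\tau)\rceil$ and $k=0$. Take a cube $Q_0\supset D$ of side $d$.
\item[(S.1)] (Splitting) Divide $Q_k$ into $2^n$ congruent closed cubes. Perform (S.2) and (S.3) for each such cube $Q$ with $D_Q:=D\cap Q\ne\emptyset$.
\item[(S.2)] (Boundary search) Take a smallest subset of $\partial Q$ that comes within distance $h$ of every point of $\partial Q$, and let $A_Q$ be its orthogonal projection onto $D_Q$. Run $\mathrm{GN}(D,a,3h,m)$ for each $a\in A_Q$. If a $\tau$-solution is evaluated, return it and {\bf stop}.
\item[(S.3)] (Degree computation) Put $U_Q=\{x:\dist(x,\R^n\setminus D_Q)>h\}$ and, for $x\in\partial U_Q$,
\[
\widehat F(x)=\frac{\sum_{a\in A_Q}w_a(x)\ell_a(x)}{\sum_{a\in A_Q}w_a(x)},\qquad w_a(x)=\max\{0,3h-\|x-a\|\}.
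\]
Let $\nu_Q$ be the Brouwer degree $\deg(\widehat F,U_Q,0)$, with $\nu_Q=0$ if $U_Q=\emptyset$.
\item[(S.4)] (Update) Let $Q_{k+1}$ be a cube with $\nu_Q\neq0$. Increase $k$ by one and return to (S.1).
\end{description}
\hrule\medskip

The inner procedure is a constrained Gauss--Newton iteration with prescribed trust regions.

\medskip\hrule\smallskip
\noindent{\bf GN procedure} $\mathrm{GN}(D,a,\Delta,m)$
\smallskip\hrule
\begin{description}
\item[P0.] Put $x_0=a$ and $\Delta_0=\Delta$, and evaluate $F$ and $F'$ at $x_0$.
\item[P1.] For $i=0,\dots,m-1$, let $x_{i+1}$ minimize $\|\ell_{x_i}\|$ over $D\cap B(x_i,\Delta_i)$, evaluate $F$ and $F'$ at $x_{i+1}$, and put $\Delta_{i+1}=L\Delta_i^2$.
\end{description}
\hrule\medskip

\begin{remark}
i) Bisection guided by the degree is a classical idea; see \cite{Kea}, and \cite{CD} for a discrete version. Here regularity makes the degree count the zeros, and it allows the mesh size to stay of order $1/L$ as $\tau\to0$.
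ii) We use three properties of the degree on a bounded open set $U$; see \cite[Chapter~6]{OR}. It depends only on the values on $\partial U$. It is the same for $F$ and $\widehat F$ if $\|F-\widehat F\|<\|F\|$ on $\partial U$. For a $C^1$ map with nonsingular zeros, none on $\partial U$, it is the sum of the signs of $\det F'$ at the zeros in $U$.
iii) Step (S.3) needs no new evaluation. We make no claim about its arithmetic cost.
\end{remark}

\subsection{Complexity analysis}

Assumption~\ref{as:1} is in force throughout this subsection. We begin with two local facts.

\begin{lemma}\label{lem:gn}
Let $a\in D$. The iterates of $\mathrm{GN}(D,a,\Delta,m)$ have the following properties.
\begin{itemize}
\item[i)] $\|F(x_1)\|\le\|F(x)\|+L\Delta^2$ for every $x\in D\cap B(a,\Delta)$.
\item[ii)] If $D\cap B(a,\Delta)$ contains a zero, $L\Delta\le1/2$ and $m\ge\Lambda(\tau)$, then $\|F(x_m)\|\le\tau$.
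\end{itemize}
\end{lemma}
\begin{proof}
i) Combine $\|\ell_a(x_1)\|\le\|\ell_a(x)\|$ with \eqref{eq:taylor} at $x$ and at $x_1$.

ii) Suppose that a zero $x_*$ lies in $D\cap B(x_i,\Delta_i)$. Then $\|\ell_{x_i}(x_{i+1})\|\le\|\ell_{x_i}(x_*)\|\le L\Delta_i^2/2$. Since $\|F'(x_i)^{-1}\|\le1$,
\[
\|x_{i+1}-x_*\|\le\|\ell_{x_i}(x_{i+1})-\ell_{x_i}(x_*)\|\le\Delta_{i+1}.
\]
Also $\|F(x_{i+1})\|\le\Delta_{i+1}$, by (i). Induction gives $\|F(x_m)\|\le(L\Delta)^{2^m}/L\le2^{-2^m}/L\le\tau$.
\end{proof}

\begin{lemma}\label{lem:cover}
If the ball $B(x,2\|F(x)\|)$ lies in the interior of $C$, then it contains a zero of $F$.
\end{lemma}
\begin{proof}
Let $u$ minimize $\phi=\|F(\cdot)\|+\|\cdot-x\|/2$ over $C$. Since $\phi(u)\le\phi(x)$, the point $u$ lies in the ball. Suppose that $F(u)\ne0$ and put $s=-F'(u)^{-1}F(u)$. Then $\|s\|\le\|F(u)\|$, so for small $\lambda>0$ we have $u+\lambda s\in C$ and
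\[
\phi(u+\lambda s)\le\phi(u)-\tfrac\lambda2\|F(u)\|+\tfrac L2\lambda^2\|s\|^2<\phi(u),
\]
a contradiction.
\end{proof}

\begin{lemma}\label{lem:sub}
The method $\mathrm{SUB}(D,\tau)$ is well defined. It returns a $\tau$-solution in $D$ after $N\lesssim(1+dK(\tau))^{n-1}\Lambda(\tau)$ evaluations.
\end{lemma}
\begin{proof}
Every point of $\partial D_Q$ is the projection of a point of $\partial Q$, as one sees by following an outer normal. Projections are nonexpansive, so every point of $\partial D_Q$ is within $h$ of $A_Q$. Hence every point of $D_Q\setminus U_Q$ is within $2h$ of $A_Q$. It follows that $\widehat F$ is defined and continuous on $\partial U_Q$, where $\|F-\widehat F\|\le\frac92Lh^2$ by \eqref{eq:taylor}.

We claim that if (S.2) does not stop at $Q$, then
\begin{equation}\label{eq:claim}
F\neq0\ \text{ on }D_Q\setminus U_Q,\qquad \|F\|>\tfrac92Lh^2\ \text{ on }\partial U_Q.
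\end{equation}
Let $x$ violate one of these statements, and take $a\in A_Q$ with $\|x-a\|\le2h$. If $L\tau\ge1$, then $Lh^2=\tau/100$. By Lemma~\ref{lem:gn}(i), the first step from $a$ has residual at most $\frac{27}2Lh^2<\tau$, so (S.2) stops. If $L\tau<1$, then $Lh=1/10$. Either $x$ is a zero, or $B(x,h)\subset D_Q$ and $2\|F(x)\|\le9h/10$. By Lemma~\ref{lem:cover}, $D\cap B(a,3h)$ contains a zero in both cases, so (S.2) stops by Lemma~\ref{lem:gn}(ii). This proves \eqref{eq:claim}.

Consequently $\nu_Q$ is defined and equals $\deg(F,U_Q,0)$. Since $\det F'$ has constant sign on $C$, $|\nu_Q|$ is the number of zeros in $D_Q$. By induction, (S.4) can always be performed, and each $D\cap Q_k$ contains a zero.

If the cubes $Q$ have side at most $2h$, all the sets $U_Q$ are empty, and \eqref{eq:claim} forces the method to stop. Thus, apart from the first splitting, only cubes of side $d2^{-k}>h$ are examined. Each examined cube of side $d2^{-k}$ costs $(m+1)|A_Q|\lesssim m(1+d2^{-k}/h)^{n-1}$ evaluations. Since $n\ge2$, summing a geometric series gives the bound.
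\end{proof}

We can now prove the upper bounds.

\begin{theorem}\label{th:up}
Let $L\ge1$, $0<\eps\le1$, $0\le\rho\le1$ and $\tau=\max\{\eps,\rho\}$. There are deterministic feasible methods that solve
\begin{itemize}
\item[i)] $\mathcal F(L,\rho)$ with $N\lesssim K(\tau)^{n-1}\Lambda(\tau)+\Lambda(\eps)$ evaluations;
\item[ii)] $\mathcal G(L)$ with $N\lesssim L^{(n-1)/2}+\Lambda(\eps)$ evaluations.
\end{itemize}
\end{theorem}
\begin{proof}
i) If $\rho\le\eps$, run $\mathrm{SUB}(C,\eps)$. Otherwise put $\tau_j=2^{-j}\rho/8$ and $x^0=\mathrm{SUB}(C_\rho,\tau_0)$. This costs $\lesssim K(\rho)^{n-1}\Lambda(\rho)$ evaluations. Given a $\tau_j$-solution $x^j$, let $D_j=C\cap B(x^j,2\tau_j)$. As long as $L\tau_j>1/4$, compute $x^{j+1}=\mathrm{SUB}(D_j,\tau_{j+1})$. Since $\sum_j2\tau_j=\rho/2$, all the balls $B(x^j,2\tau_j)$ lie in the interior of $C$. Hence each $D_j$ contains a zero, by Lemma~\ref{lem:cover}.

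By Lemma~\ref{lem:sub}, stage $j$ costs $\lesssim(L\tau_j)^{(n-1)/2}$ evaluations, so all the stages together cost $\lesssim(L\tau_0)^{(n-1)/2}$. They occur only if $L\rho>2$, and then $\sqrt{L\tau_0}\le\sqrt{L/\rho}=K(\rho)$. Once $L\tau_j\le1/4$, the run $\mathrm{GN}(D_j,x^j,2\tau_j,\lceil\Lambda(\eps)\rceil)$ yields an $\eps$-solution, by Lemma~\ref{lem:gn}(ii).

ii) Hadamard's theorem states that a $C^1$ map of $\R^n$ with uniformly bounded inverse Jacobian is a diffeomorphism onto $\R^n$ \cite[5.3.10]{OR}. Thus $F^{-1}$ is $1$-Lipschitz, and the zero $x_*\in C$ satisfies $\|x-x_*\|\le\|F(x)\|$ for all $x$. Repeat the construction in (i) with $\tau_j=2^{-j}$ and $x^0=\mathrm{SUB}(C,1)$. Each $D_j$ contains $x_*$, and the same count gives the result.
\end{proof}

\section{Lower bounds}\label{sec:low}

This section shows that both bounds of Theorem~\ref{th:up} are optimal. We write $x=(y,z)\in\R^{n-1}\times\R$. We also fix an even $C^\infty$ function $\beta:\R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $(-1,1)$.

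\subsection{Construction of the hard systems}

The first lemma provides many places where a solution could be. The first $n-1$ components of its map are averages of sawtooth functions whose period is selected by the last component. The last component is so large at the jumps of each sawtooth that this sawtooth is never in use there.

\begin{lemma}\label{lem:phi}
There are a $C^\infty$ map $\Phi:\{z>-1\}\to\R^n$ and sets $P_0\subset P\subset\Z^{n-1}\times\{0\}$ with the following properties.
\begin{itemize}
\item[i)] $\|\Phi'(x)^{-1}\|\lesssim1$ and $\|\Phi''(x)\|\lesssim1$ whenever $z>-1$, and $\|\Phi'(x)\|\lesssim1$ whenever $\dist(x,P)\le1/2$.
\item[ii)] $\|\Phi(x)\|\ge\min\{1/2,\dist(x,P)\}$ whenever $z\ge0$.
\item[iii)] Each $p\in P_0$ is a zero of $\Phi$, and it is the only zero in $B(p,1/2)$.
\item[iv)] For every integer $M\ge1$, the set $P_M:=P_0\cap(\{0,\dots,M-1\}^{n-1}\times\{0\})$ has at least $(M/6)^{n-1}$ points.
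\end{itemize}
\end{lemma}
\begin{proof}
For $j\ge0$, let $\sigma_j(s)=s-8^j\lfloor8^{-j}s+1/2\rfloor$. Then $|\sigma_j|\le8^j/2$, and $\sigma_j'=1$ outside the jump set $W_j=8^j(\Z+1/2)$. Define
\[
g(s)=\sum_{j\ge0}\sum_{w\in W_j}8^{j+2}\,\beta\Big(\frac{16(s-w)}{4^j}\Big).
\]
The sum is locally finite, and terms with the same $j$ have disjoint supports. Hence $g$ is smooth and $|g''|\lesssim\sum_j8^j16^{-j}\lesssim1$. Since $g\ge0$, we also have $(g')^2\le2\|g''\|_\infty\,g$. For $z>-1$, put
\[
q=\Big(1+z^2+\sum_{i<n}g(y_i)\Big)^{1/2},\qquad t=z+q,\qquad T=t^2.
\]
If $z<0$, then $2z^2\le q^2$. Thus $q/4\le t\le2q$ in all cases. The bounds on $g$ give $\|\nabla q\|\lesssim1$. The identity $q\nabla^2q=\frac12\nabla^2(q^2)-\nabla q\nabla q^\top$ then gives $\|\nabla^2q\|\lesssim1/q$. Since $\partial_zt=t/q$, we obtain
\begin{equation}\label{eq:T}
\|\nabla t\|\lesssim1,\qquad\|\nabla T\|\lesssim t,\qquad\|\nabla^2T\|\lesssim1,\qquad\partial_zT\ge t/2\ge1/8.
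\end{equation}

For $s\ge0$, let $\chi_0(s)=\beta(s/4)$ and $\chi_j(s)=\beta(8^{-j}s/4)-\beta(8^{1-j}s/4)$ for $j\ge1$. These functions sum to one. The support of $\chi_0$ lies in $[0,4]$, and that of $\chi_j$ lies in $[8^j/4,\,4\cdot8^j]$ for $j\ge1$. In particular, no point lies in more than two supports. Define
\begin{equation}\label{eq:phi}
\Phi_i(x)=\sum_{j\ge0}\chi_j(T(x))\,\sigma_j(y_i)\quad(i<n),\qquad\Phi_n(x)=T(x)-1.
\end{equation}
If $y_i\in W_j$, then $T(x)\ge q^2/16>4\cdot8^j$, so $\chi_j\circ T$ vanishes near $x$. Therefore $\Phi$ is smooth, and \eqref{eq:phi} may be differentiated as if $\sigma_j'=1$ everywhere.

i) Using $\sum_j\chi_j=1$ and $\sum_j\chi_j'=0$, we find for $i<n$ that
\[
\nabla\Phi_i=e_i+b_i\nabla T,\qquad\nabla^2\Phi_i=b_i\nabla^2T+\tilde b_i\nabla T\nabla T^\top,
\]
where $b_i=\sum_j\chi_j'(T)\sigma_j(y_i)$ and $\tilde b_i=\sum_j\chi_j''(T)\sigma_j(y_i)$. We have $|\chi_j'|\lesssim8^{-j}$ and $|\chi_j''|\lesssim8^{-2j}$, and $8^{-j}\le4/T$ when $T$ is in the support of $\chi_j$. Hence $|b_i|\lesssim1$ and $|\tilde b_i|\lesssim1/T$. By \eqref{eq:T}, $\|\Phi''\|\lesssim1$ and $\|\Phi'\|\lesssim t$.

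The system $\Phi'(x)\xi=\eta$ has the solution
\[
\xi_i=\eta_i-b_i\eta_n\quad(i<n),\qquad
\xi_n=\frac{\eta_n-\sum_{i<n}\xi_i\,\partial_iT}{\partial_zT},
\]
and \eqref{eq:T} gives $\|\xi\|\lesssim\|\eta\|$. Let $P$ consist of those $p\in\Z^{n-1}\times\{0\}$ for which $T\le2$ somewhere in $B(p,1/2)$. Since $\|\nabla t\|\lesssim1$, we have $\|\Phi'\|\lesssim t\lesssim1$ on these balls.

ii) Let $z\ge0$ and $\|\Phi(x)\|\le1/2$. Then $T(x)\le2$, so $\Phi_i(x)=\sigma_0(y_i)$ for $i<n$. Moreover $\Phi_n(x)\ge(1+z)^2-1\ge z$. Hence some $p\in\Z^{n-1}\times\{0\}$ satisfies $\|x-p\|\le\|\Phi(x)\|\le1/2$, and this $p$ belongs to $P$.

iii) Let $P_0$ consist of those $p\in\Z^{n-1}\times\{0\}$ with $g(p_i)=0$ for all $i<n$. Then $T=1$ on $P_0$, so $P_0\subset P$. By \eqref{eq:phi}, $\Phi(x)=0$ if and only if $T(x)=1$ and $y\in\Z^{n-1}$. In $B(p,1/2)$, with $p\in P_0$, this means $(y,0)=p$ and $z+\sqrt{1+z^2}=1$, that is, $x=p$.

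iv) We count the integers in $[0,M-1]$ at which $g>0$. The terms with $j=0$ vanish on $\Z$, and those with $w<0$ vanish on $[0,\infty)$. For $j\ge1$ and $i\ge0$, the term with $w=8^j(i+1/2)$ vanishes to the left of $8^j(i+1)/3$. So at most $3M8^{-j}$ terms with index $j$ matter, and each is positive at no more than $4^j/8+1$ integers. The count is thus at most
\[
3M\sum_{j\ge1}\Big(\frac{2^{-j}}8+8^{-j}\Big)=\frac{45M}{56}<\frac{5M}6.
\]
Hence $g$ vanishes at $M/6$ or more of these integers, which proves (iv).
\end{proof}

We next make each candidate expensive to examine. Put
\[
r_0=\min\Big\{\frac18,\frac1{2\|\beta'\|_\infty}\Big\},\qquad r_{k+1}=\frac{r_k^2}2,\qquad\text{so that}\quad r_k=2(r_0/2)^{2^k}.
\]
Take an integer $S\ge1$ and signs $\omega_{p,k}\in\{-1,1\}$, for $p\in P$ and $0\le k\le S$. Define
\[
u_{p,k}=\omega_{p,k}r_k^2e_1\quad(k<S),\qquad u_{p,S}=\omega_{p,S}r_S^2e_n,\qquad a_{p,k}=p+\sum_{i<k}u_{p,i}\quad(k\le S+1).
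\]
Let $B_{p,k}=B(a_{p,k},r_k)$ for $k\le S+1$, and
\begin{equation}\label{eq:H}
H(x)=x-\sum_{p\in P}\sum_{k=0}^S\beta\Big(\frac{\|x-a_{p,k}\|}{r_k}\Big)u_{p,k}.
\end{equation}
The balls $B_{p,0}$ are disjoint and $B_{p,k+1}\subset B(a_{p,k},r_k/2)$. The derivatives of the terms of the sum are therefore nonzero only on pairwise disjoint annuli. Hence, uniformly in $S$ and the signs,
\begin{equation}\label{eq:Hb}
\|H(x)-x\|\le r_0,\quad\|H'(x)-I\|\le\tfrac12,\quad\|H''(x)\|\lesssim1,\quad H(a_{p,S+1})=p.
\end{equation}
In particular, $\|H(x)-H(\tilde x)\|\ge\|x-\tilde x\|/2$.

We call $H$ \emph{unmarked} if $\omega_{p,S}=-1$ for all $p$. We call it \emph{marked at $p_*$} if $\omega_{p_*,S}=1$ and $\omega_{p,S}=-1$ for all other $p$. When the remaining signs are the same, these two maps agree outside $B_{p_*,S}$. The next lemma adapts the usual argument for guessing a binary string from its prefixes; compare \cite{DJW}.

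\begin{lemma}\label{lem:hit}
Let the signs $\omega_{p,k}$, $k<S$, be independent and uniform. Let $p_*$ be independent of them and uniform on a finite set $P_*\subset P$, and let $H$ be marked at $p_*$. Suppose that $N$ points are chosen adaptively, and that $H$ and its derivatives are observed at each. Then one of these points lies in $B_{p_*,S}$ with probability at most $2N/(S|P_*|)$.
\end{lemma}
\begin{proof}
By conditioning on the seed, we may assume that the rule is deterministic. Its runs on the marked and unmarked maps coincide up to and including the first point in $B_{p_*,S}$. So it suffices to study the unmarked run, which is independent of $p_*$.

We reveal the signs gradually. For each $p$, keep a counter $k_p$, initially zero, such that exactly the signs $\omega_{p,k}$ with $k<k_p$ have been revealed. These signs determine $B_{p,0},\dots,B_{p,k_p}$. When a point $x\in B_{p,0}$ is chosen, repeat the following while $k_p<S$ and $x\in B_{p,k_p}$: reveal $\omega_{p,k_p}$ and increase $k_p$ by one. When this loop ends, the revealed signs determine the unmarked map near $x$. Near a point outside all the balls $B_{p,0}$, the map is the identity. Thus, given the history, the unrevealed signs remain independent and uniform.

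For $k<S$, the two possible positions of $B_{p,k+1}$ given $B_{p,k}$ are disjoint. After each sign is revealed, the loop therefore continues with conditional probability at most $1/2$. So the expected number of signs revealed by $N$ points is at most $2N$. A point in $B_{p,S}$ forces $k_p=S$. The expected number of balls $B_{p,S}$ visited is thus at most $2N/S$, and averaging over $p_*$ completes the proof.
\end{proof}

To transfer the construction to $C$, we need a surface with Lipschitz normal that lies below $C$ and touches it on a set of positive measure. For a box, the plane of the bottom facet will do. For general $C$ we use a Lusin-type argument similar to those in \cite{AH}.

\begin{lemma}\label{lem:contact}
There are a compact set $E\subset\R^{n-1}$ of positive measure, a compactly supported function $v:\R^{n-1}\to\R$ with Lipschitz gradient, and $\gamma\in(0,1)$, such that
\begin{itemize}
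\item[i)] $z\ge v(y)$ for every $(y,z)\in C$;
\item[ii)] $B\big((y,v(y)+s),\gamma s\big)\subset C$ for every $y\in E$ and $s\in[0,\gamma]$.
\end{itemize}
\end{lemma}
\begin{proof}
Take a ball $B((\bar y,\bar z),2R)\subset C$. Let $Y$ be the projection of $C$ onto $\R^{n-1}$. The function $u(y)=\min\{z:(y,z)\in C\}$ is convex on $Y$, and hence Lipschitz on $V=B(\bar y,R)$. By Alexandrov's theorem, at almost every point of $V$ the function $u$ has a second-order expansion and $\nabla u$ is differentiable relative to its domain \cite[Chapter~13]{RW}. Hence there are a number $A$ and a compact set $E\subset V$ of positive measure such that, for all $y,\tilde y\in E$,
\[
|u(\tilde y)-u(y)-\langle\nabla u(y),\tilde y-y\rangle|\le A\|\tilde y-y\|^2,\qquad
\|\nabla u(\tilde y)-\nabla u(y)\|\le A\|\tilde y-y\|.
\]
Under these conditions, Whitney's extension theorem \cite[Chapter~VI, Theorem~4]{St} gives a function $\tilde v$ on $\R^{n-1}$, with Lipschitz gradient, such that $\tilde v=u$ and $\nabla\tilde v=\nabla u$ on $E$. Expanding $\tilde v$ at a nearest point of $E$ and using the convexity of $u$, we get $\tilde v\le u+A'\dist(\cdot,E)^2$ on $Y$, for some $A'$.

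By \cite[Chapter~VI, Theorem~2]{St}, there is a function $d_E$, comparable to $\dist(\cdot,E)$ and smooth outside $E$, with $\|\nabla d_E\|\lesssim1$ and $\|\nabla^2d_E\|\lesssim1/\dist(\cdot,E)$ there. It follows that $d_E^2$ has a Lipschitz gradient on $\R^{n-1}$. For large $A''$, the function $\tilde v-A''d_E^2$ is at most $u$ on $Y$ and equals $u$ on $E$. Multiplying it by a smooth cutoff equal to one on $Y$ gives $v$ and proves (i).

For $y\in E$, the set $C$ contains both $(y,v(y))$ and $B((y,\bar z),R)$, and $R\le\bar z-v(y)\le\diam C$. By convexity, (ii) holds with $\gamma=\min\{R,R/\diam C\}$.
\end{proof}

\subsection{Optimality of the complexity bounds}

From now on $E$, $v$ and $\gamma$ are fixed as in Lemma~\ref{lem:contact}.

\begin{theorem}\label{th:low}
There are $\bar L\ge1$ and $\bar\tau\in(0,1)$, depending only on $C$, such that the following holds. Let $L\ge\bar L$, $0<\eps\le\bar\tau$, $0\le\rho\le\bar\tau$ and $\tau=\max\{\eps,\rho\}$, and consider a feasible method, possibly randomized.
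\begin{itemize}
\item[i)] If it solves $\mathcal F(L,\rho)$ with $N$ evaluations, then $N\gtrsim K(\tau)^{n-1}\Lambda(\tau)+\Lambda(\eps)$.
\item[ii)] If it solves $\mathcal G(L)$ with $N$ evaluations, then $N\gtrsim L^{(n-1)/2}+\Lambda(\eps)$.
\end{itemize}
Both bounds remain valid if success is required only for maps with exactly one zero in $C$ and with $\max_C\|F\|\le cL$, for a suitable $c$ depending only on $C$.
\end{theorem}
\begin{proof}
It suffices to bound $N$ below by each summand separately.

\medskip\noindent\emph{The term $K(\tau)^{n-1}\Lambda(\tau)$.}
Let $G=\Phi\circ H$, which is smooth on $\{z>-1/2\}$. The second derivative of $H$ vanishes outside the balls $B_{p,0}$, and $H(B_{p,0})\subset B(p,1/2)$, where $\Phi'$ is bounded. Note also that $0\in P_0$. By Lemma~\ref{lem:phi}(i), \eqref{eq:Hb} and the chain rule, for $z\ge0$ we therefore have
\begin{equation}\label{eq:G}
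\begin{gathered}
\|G'(x)^{-1}\|\lesssim1,\qquad\|G''(x)\|\lesssim1,\\
\|G'(x)\|\lesssim1+\|x\|,\qquad\|G(x)\|\lesssim1+\|x\|^2.
\end{gathered}
\end{equation}

If $H$ is unmarked, it maps $\{z\ge0\}$ into itself, and each $a_{p,S+1}$ has last coordinate $-r_S^2$. For $z\ge0$ and $p\in P$ this gives
\[
\|H(x)-p\|\ge\tfrac12\|x-a_{p,S+1}\|\ge r_{S+1},
\]
so $\|G(x)\|\ge r_{S+1}$ by Lemma~\ref{lem:phi}(ii). Now let $H$ be marked at $p_*\in P_0$. Since marking changes $H$ only in $B_{p_*,S}$,
\begin{equation}\label{eq:gap}
\|G(x)\|\ge r_{S+1}\qquad\text{if } z\ge0\text{ and }x\notin B_{p_*,S}.
\end{equation}
By Lemma~\ref{lem:phi}(iii) and the injectivity of $H$, the only zero of $G$ in $\{z\ge0\}$ is then $a_{p_*,S+1}$. Its last coordinate is $2r_{S+1}$.

Fix a cube $Z\supset E+[-1,1]^{n-1}$. For $\zeta\in Z$, an integer $M\ge1$ and $\mu\in[1/M,1]$, define
\[
\Xi(y,z)=\Big(M(y-\zeta),\ \frac{z-v(y)}\mu\Big),\qquad F=c_0\,\mu\;G\circ\Xi.
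\]
By Lemma~\ref{lem:contact}(i), $\Xi$ maps $C$ into $\{z\ge0\}$. On $C$ we have $\|(\Xi')^{-1}\|\lesssim\mu$, while $\|\Xi\|$, $\|\Xi'\|$ and the Lipschitz constant of $\Xi'$ are all $\lesssim M$. By \eqref{eq:G}, we can therefore fix $c_0\ge1$, and then $c_2$, both depending only on $C$, such that on $C$
\[
\|(F')^{-1}\|\le1,\qquad F'\text{ is }c_2\mu M^2\text{-Lipschitz},\qquad\|F\|\le c_2\mu M^2.
\]

Now choose
\[
\mu=\max\Big\{\frac{4c_2}L,\frac\tau{\gamma r_2}\Big\},\qquad
M=\Big\lfloor\sqrt{\frac L{c_2\mu}}\Big\rfloor,\qquad
S=\max\Big\{k:r_{k+1}\ge\frac\tau{\gamma\mu}\Big\}.
\]
If $\bar L$ is large and $\bar\tau$ is small, then $\mu\le\gamma$. Since $\sqrt{L/(c_2\mu)}\ge2/\mu\ge2$, we get $M\ge\frac12\sqrt{L/(c_2\mu)}$. Hence $M\ge1/\mu$ and $M\gtrsim K(\tau)$. Moreover $c_2\mu M^2\le L$, so $F$ satisfies Assumption~\ref{as:1} and $\|F\|\le L$ on $C$. The choice of $\mu$ ensures $S\ge1$. The maximality of $S$ gives $r_{S+2}<\tau/(\gamma\mu)\lesssim L\tau$, and the formula for $r_k$ then gives $S\gtrsim\Lambda(\tau)$.

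Choose $\zeta\in Z$, $p_*\in P_M$ and the signs $\omega_{p,k}$, $k<S$, independently and uniformly. The point $x_*=\Xi^{-1}(a_{p_*,S+1})$ has the form $(y_*,v(y_*)+s)$, where
\[
s=2\mu r_{S+1}\in[\tau/\gamma,\gamma].
\]
The vector $y_*-\zeta$ lies in $[-1,1]^{n-1}$ and is independent of $\zeta$. So the event $y_*\in E$ has probability $|E|/|Z|$. On this event, Lemma~\ref{lem:contact}(ii) gives $x_*\in C_\tau$. Then $F\in\mathcal F(L,\rho)$, and $x_*$ is its only zero in $C$. The method therefore evaluates an $\eps$-solution with overall probability at least $|E|/(2|Z|)$.

On the other hand, $c_0\mu r_{S+1}\ge\tau/\gamma>\eps$. By \eqref{eq:gap}, every $\eps$-solution $x$ satisfies $\Xi(x)\in B_{p_*,S}$. Given $\zeta$, the values $F(x)$ and $F'(x)$ are known functions of $x$, $H(\Xi(x))$ and $H'(\Xi(x))$. Lemma~\ref{lem:hit}, applied conditionally on $\zeta$, and Lemma~\ref{lem:phi}(iv) yield
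\[
\frac{|E|}{2|Z|}\le\frac{2N}{S\,(M/6)^{n-1}}.
\]
Thus $N\gtrsim M^{n-1}S\gtrsim K(\tau)^{n-1}\Lambda(\tau)$.

\medskip\noindent\emph{The term $\Lambda(\eps)$.}
Fix an interior point $\bar x$ of $C$. Let $H$ be marked at $0$, and put $F(x)=2\mu H((x-\bar x)/\mu)$ with $\mu=c_3/L$. For a suitable constant $c_3$, \eqref{eq:Hb} shows that $F$ satisfies the conditions of Assumption~\ref{as:1} on $\R^n$. Its only zero is within $\mu$ of $\bar x$. Hence $F\in\mathcal G(L)\cap\mathcal F(L,\rho)$ and $\max_C\|F\|\lesssim1$, provided that $\bar L$ is large and $\bar\tau$ is small.

If $\xi=(x-\bar x)/\mu$ is not in $B_{0,S}$, then $\|F(x)\|\ge\mu\|\xi-a_{0,S+1}\|\ge\mu r_S/2$. Let $S\ge1$ be the largest integer with $\mu r_S/2>\eps$, so that $S\gtrsim\Lambda(\eps)$. Lemma~\ref{lem:hit} with $P_*=\{0\}$ gives $N\ge S/4$. If there is no such $S$, then $\Lambda(\eps)\lesssim1\le N$.

\medskip\noindent\emph{The term $L^{(n-1)/2}$.}
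For $p\in E$ and $0<h\le\gamma$, define on $\R^n$
\[
f_p(y,z)=1+\frac{z-v(y)}h-2\beta\Big(\frac{\|y-p\|}h\Big),\qquad
F_p=c_4\big(y-\beta(f_p)\,p,\ f_p\big).
\]
We have $\partial_zf_p=1/h$ and $\|\nabla f_p\|\lesssim1/h$, and $\nabla f_p$ has Lipschitz constant $\lesssim h^{-2}$. The system $F_p'(x)\xi=c_4\eta$ has the solution
\[
\xi_y=\eta_y+\beta'(f_p)\eta_n\,p,\qquad\xi_n=h\big(\eta_n-\langle\nabla_yf_p,\xi_y\rangle\big),
\]
where the subscript $y$ denotes the first $n-1$ coordinates. So $\|(F_p')^{-1}\|\le1$ on $\R^n$ for a suitable constant $c_4\ge1$, and $F_p'$ is $c_5h^{-2}$-Lipschitz for a constant $c_5$. Take $h=\sqrt{c_5/L}$, which is at most $\gamma$ if $\bar L$ is large. The only zero of $F_p$ is $(p,v(p)+h)$, and it lies in $C$. Hence $F_p\in\mathcal G(L)$, and $\max_C\|F_p\|\lesssim\sqrt L$.

At a point of $C$ with $\|y-p\|>h$ we have $f_p\ge1$. There $F_p$ has the same value and Jacobian as the map $c_4(y,1+(z-v(y))/h)$, which does not depend on $p$, and $\|F_p\|\ge1>\eps$. Run the method on this last map. With the same seed, it can succeed on $F_p$ only if one of the first $N$ points of that run satisfies $\|y-p\|\le h$. For $p$ uniform on $E$, this has probability $\lesssim Nh^{n-1}$. Hence $N\gtrsim L^{(n-1)/2}$.
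\end{proof}

Theorems~\ref{th:up} and~\ref{th:low} together prove \eqref{eq:main}. We end with two limits on any attempt to remove condition \eqref{eq:forcing} from the analysis in \cite{GO}. They hold however the matrices, the projections and the linesearch of a feasible method are chosen.

\begin{corollary}
Consider feasible methods for the classes $\mathcal F(L,0)$, $L\ge\bar L$.
\begin{itemize}
\item[i)] If a method solves $\mathcal F(L,0)$ with $A(L)+B(L)\Lambda(\eps)$ evaluations for all small $\eps$, then $B(L)\gtrsim L^{n-1}$, however large $A(L)$ is.
\item[ii)] If $n\ge4$, no method finds an $\eps$-solution, with probability at least $1/2$, within the number \eqref{eq:easy} of evaluations for all such $L$, all $F\in\mathcal F(L,0)$ and all $\eps\le1$. This holds even if the constant in \eqref{eq:easy} may depend on $C$.
\end{itemize}
\end{corollary}
\begin{proof}
For (i), divide the bound of Theorem~\ref{th:low}(i) by $\Lambda(\eps)$ and let $\eps\to0$. For (ii), take $\eps=1/L$ with $L$ large. On maps with $\max_C\|F\|\le cL$, the quantity \eqref{eq:easy} is $O(L^2)$, whereas Theorem~\ref{th:low}(i) requires $N\gtrsim L^{n-1}$.
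\end{proof}

\end{document}
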